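# Sufficiency, Handicap and an Auxiliary Problem Algorithm for the Generalized Linear Complementarity Problem Over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which matrices and polyhedral cones make the quadratic programming reformulation of the generalized linear complementarity problem (GLCP) behave like a convex program. For every choice of the constant terms, its stationary points are the solutions and form a convex set, if and only if two numbers are finite. We call them the column and row handicaps. This extends Väliaho's theorem on sufficient matrices from the orthant to all polyhedral cones. For rational data, the handicaps of such a problem are at most exponential in a polynomial of the input size. We also give an auxiliary problem algorithm which solves any rational GLCP of finite row handicap in time polynomial in the input size and in that handicap.

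**Keywords** GLCP, polyhedral cone, sufficient matrix, handicap, auxiliary problem method

## 1 Introduction

Given $M,N\in R^{m\times n}$ and $p,q\in R^m$, put $F(x)=Mx+p$ and $G(x)=Nx+q$. The GLCP asks for $x\in R^n$ with

$$F(x)\in\mathscr K,\qquad G(x)\in\mathscr K^\circ,\qquad F(x)^\top G(x)=0. \tag{1.1}$$

Here $\mathscr K=\{v\mid Av\ge0,\ Bv=0\}$ with $A\in R^{s\times m}$, and $\mathscr K^\circ=\{A^\top\lambda_1+B^\top\lambda_2\mid\lambda_1\ge0\}$ is its dual cone. We write $X$ for the set of points satisfying the first two conditions and $X^*$ for the solution set.

Optimization reformulations of (1.1) were studied in [2,3]. Zhang and Sun [1] minimize $F(x)^\top G(x)$ over $X$ by an auxiliary problem method taken from [4]. They assume that $M^\top N$ is positive semidefinite and that a solution exists. The program is then convex, so its stationary points are the solutions and form a convex set. It is natural to ask how far the hypothesis can be weakened without losing this conclusion, and at what computational cost.

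For the standard problem on the orthant the answer is known. The conclusion holds for all $q$ exactly when the matrix is *sufficient* [5]; see [6] for rectangular data. Interior point methods are polynomial in the input size and in the *handicap* $\kappa$ of a $P_*(\kappa)$-matrix [7]. Väliaho [8] joined the two theories by proving that every sufficient matrix has finite handicap. The handicap can be exponential [9]. Recently E.-Nagy and Végh [10] bounded its logarithm by a polynomial in the input size, and Ma, Végh and Vladu [11] obtained an iteration bound proportional to $\sqrt{1+\kappa}$.

This theory depends on the product structure of the orthant. Its Cartesian extension [12] gives only monotone problems on an irreducible cone. Passing to the multipliers $\lambda_1$ does not help either. Section 5 exhibits a uniquely solvable problem on a cone with four facets whose multiplier matrix has a negative principal minor and whose primal-dual Newton equations can be singular.

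We develop the theory for an arbitrary polyhedral cone.

1. We define column and row handicaps without reference to coordinates. Both are finite exactly when the conclusion above holds for all $(p,q)$. For rational data their logarithms are then polynomially bounded (Theorem 3.2). The proof is geometric and uses no pivoting. It includes the theorem of [8] and a bound of the kind in [10].
2. We obtain a global error bound at feasible points for the same class (Corollary 3.1).
3. We give an auxiliary problem algorithm whose iteration count is linear in the row handicap (Theorems 4.1 and 4.2). Given a barrier and a strictly feasible point, it applies to every proper convex cone.

Since the handicap may be exponential, this is not a polynomial algorithm for all sufficient problems. On the orthant it does not match the dependence on $\kappa$ in [11].

For $z=(v,u)$ and $z'=(v',u')$ in $R^m\times R^m$ we use the notation

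$$[z,z']=v^\top u'+v'^\top u,\qquad f(z)=\tfrac12[z,z]=v^\top u .$$

In $R^m\times R^m$, the symbol $\perp$ always refers to this nondegenerate form. A cone is *proper* if it is closed, convex, pointed and has an inter 点 point; that is, it is closed, convex, pointed and full-dimensional.

## 2 The equivalent reformulation and the handicap

The program considered in [1] is

$$\begin{array}{ll}\min & F(x)^\top G(x)\\ \text{s.t.}& AF(x)\ge0,\quad BF(x)=0,\quad G(x)=A^\top\lambda_1+B^\top\lambda_2,\quad \lambda_1\ge0.\end{array}\tag{2.1}$$

A feasible point is *stationary* if no feasible direction has a negative directional derivative. Set

$$Z=\mathscr K\times\mathscr K^\circ,\qquad \Gamma=\{z\in Z\mid f(z)=0\},\qquad L=\{(Mx,Nx)\mid x\in R^n\}.$$

Then $L^\perp=\{(a,b)\mid N^\top a+M^\top b=0\}$. The cone $Z$ is self-dual: $y\in Z$ if and only if $[y,z]\ge0$ for all $z\in Z$.

The substitution $z=(F(x),G(x))$ maps the feasible set of (2.1) affinely onto $Z\cap((p,q)+L)$. Stationary points of (2.1) therefore correspond to stationary points of $f$ on this polyhedron, and solutions correspond to its points in $\Gamma$.

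**Definition 2.1** The pair $(\mathscr K,L)$ is

- *column sufficient* if $z,z'\in\Gamma$ and $z-z'\in L$ imply $[z,z']=0$;
- *row sufficient* if $z,z'\in Z$, $z-z'\in L^\perp$ and $[z,z']=0$ imply $f(z)=0$;
- *sufficient* if it has both properties.

Let $L^*=\{(a,-b)\mid(a,b)\in L^\perp\}$, so that $L^{**}=L$. When $M=I$, the spaces $L$ and $L^*$ are the graphs of $N$ and $N^\top$. Replacing $(v,u),(v',u')$ by $(v,u'),(v',u)$ exchanges $[z,z']$ with $f(z)+f(z')$. Hence row sufficiency of $L$ is column sufficiency of $L^*$.

The next lemma follows the argument of [5,6].

**Lemma 2.1** (i) The pair is column sufficient if and only if $X^*$ is convex for every $(p,q)$.

(ii) The pair is row sufficient if and only if, for every $(p,q)$, all stationary points of (2.1) solve (1.1). In that case

$$Z+L=\Gamma+L. \tag{2.2}$$

**Proof.** Every point of $Z$ is feasible for some $(p,q)$. For $z,z'\in\Gamma$ we have $f(tz+(1-t)z')=t(1-t)[z,z']$, which gives (i).

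By linear programming duality, a feasible $z$ is stationary exactly when there is $z'\in Z$ with $z-z'\in L^\perp$ and $[z,z']=0$. This gives the equivalence in (ii).

A quadratic function bounded below on a nonempty polyhedron attains its minimum, by the Frank–Wolfe theorem. A minimizer of $f$ is stationary, so every feasible problem is solvable. This is (2.2). ∎

**Definition 2.2** The *column handicap* $\kappa_c$ is the least $\kappa\ge0$ such that

$$[z,z']\le(1+4\kappa)\,(f(z)+f(z'))\quad\text{whenever } z,z'\in Z,\ z-z'\in L. \tag{2.3}$$

The *row handicap* $\kappa_r$ is the least $\kappa\ge0$ such that

$$f(z)+f(z')\le(1+4\kappa)\,[z,z']\quad\text{whenever } z,z'\in Z,\ z-z'\in L^\perp. \tag{2.4}$$

A handicap is infinite if no such $\kappa$ exists.

The handicaps do not depend on $p,q$ or on the description of $\mathscr K$, and they make sense for any closed convex cone. The row handicap of $L$ is the column handicap of $L^*$.

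If $z-z'=(a,b)$, then $[z,z']=f(z)+f(z')-a^\top b$. On the orthant, the least value of $f(z)+f(z')$ for given $(a,b)$ is $\sum_i\max(a_ib_i,0)$. There (2.3) reads

$$a^\top b+4\kappa\sum_i\max(a_ib_i,0)\ge0\quad\text{for all }(a,b)\in L,$$

which is the $P_*(\kappa)$ condition of [7].

For any cone, a positive semidefinite $M^\top N$ gives $\kappa_c=0$. If also $\dim L=m$, then $\kappa_r=0$. Indeed, a vector $l\in L^\perp$ with $[l,l]>0$ would make the form nonnegative on a subspace of dimension $m+1$, whereas its signature is $(m,m)$.

## 3 Sufficiency and finite handicap

Finite handicaps clearly imply sufficiency. For the converse we first collect some facts about faces.

For $z\in Z$, let $E(z)$ be the smallest face of $Z$ containing $z$, and let $V(z)$ be its linear span. Since $Z$ is polyhedral, the face $Z\cap z^\perp$ spans $V(z)^\perp$. Also, if $y\in Z+V(z)$, then $y+tz\in Z$ for all large $t$. For $z\in\Gamma$ we have $V(z)\subseteq V(z)^\perp$, so $E(z)\subseteq\Gamma$ and $\dim V(z)\le m$.

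For each face $P$ of $\mathscr K$, call $P\times\{u\in\mathscr K^\circ\mid u \text{ vanishes on } P\}$ a *cell*. The cells have dimension $m$, and their union is $\Gamma$.

Given $z=(v,u)\in\Gamma$, let $P_1$ be the smallest face of $\mathscr K$ containing $v$, and let $P_2=\{v'\in\mathscr K\mid u^\top v'=0\}$. The cells containing $z$ correspond to the faces between $P_1$ and $P_2$, and $\dim P_2-\dim P_1=m-\dim V(z)$. Thus $z$ lies in exactly one cell if $\dim V(z)=m$, and in exactly two if $\dim V(z)=m-1$.

We also use the critical cone construction [13]. For $z\in\Gamma$ and $V=V(z)$, the form $[\cdot,\cdot]$ descends to $V^\perp/V$. In this space put

$$Z_z=\big((Z\cap z^\perp)+V\big)/V,\qquad L_z=\big((L\cap V^\perp)+V\big)/V.$$

The image of $P_2$ in $\operatorname{span}P_2/\operatorname{span}P_1$ is a proper polyhedral cone $\mathscr K_z$ of dimension $m-\dim V$, and $Z_z=\mathscr K_z\times\mathscr K_z^\circ$. The orthogonal complement of $L_z$ is $((L^\perp\cap V^\perp)+V)/V$. We call $(\mathscr K_z,L_z)$ the *local pair* at $z$.

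**Lemma 3.1** Suppose that $(\mathscr K,L)$ is sufficient and $z\in\Gamma$. Then the local pair at $z$ is sufficient. Moreover, for each $y\in Z\cap z^\perp$ there is $w\in y+L$ such that $[z,w]=0$ and $w+tz\in\Gamma$ for all large $t$.

**Proof.** Take two points of $Z_z$ whose difference lies in $L_z$ (respectively, in its complement). They have representatives $y,y'\in(Z\cap z^\perp)+V$ whose difference lies in $L$ (respectively, in $L^\perp$). For large $t$, the points $y+tz$ and $y'+tz$ belong to $Z$. Adding $tz$ changes none of $[y,y]$, $[y,y']$, $[y',y']$, so both properties of Definition 2.1 are inherited.

Now (2.2) for the local pair gives $w\in y+L$ with $w\in(Z\cap z^\perp)+V$ and $[w,w]=0$. This $w$ has the stated properties. ∎

**Lemma 3.2** Suppose that $\mathscr K$ is proper and $(\mathscr K,L)$ is sufficient. Then $\dim L=m$, and

$$\dim(L\cap V(z))=\dim(L^\perp\cap V(z))\quad\text{for all } z\in\Gamma. \tag{3.1}$$

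**Proof.** The cone $Z$ has dimension $2m$, while $\Gamma$ is a finite union of $m$-dimensional cones. So (2.2) forces $\dim L\ge m$. The same holds for $L^*$, whose dimension is $2m-\dim L$. Hence $\dim L=m$.

Applied to the local pair at $z$, this gives $\dim L_z=m-\dim V$. On the other hand,

$$\dim L_z=\dim(L\cap V^\perp)-\dim(L\cap V)=m-\dim V+\dim(L^\perp\cap V)-\dim(L\cap V).$$

Comparing the two expressions proves (3.1). ∎

The next lemma is the main step. It matches each solution of the homogeneous problem with a vector of $L^\perp$ in the same face.

**Lemma 3.3** Suppose that $\mathscr K$ is proper and $(\mathscr K,L)$ is sufficient. For every $h\in L\cap\Gamma$ there is $g\in L^\perp\cap Z$ with $E(g)=E(h)$.

**Proof.** The case $h=0$ is trivial. Otherwise $h$ is a sum of generators of extreme rays of the pointed cone $L\cap E(h)$. The sum of the vectors $g$ belonging to these generators works for $h$. We may therefore assume that $h$ is such a generator, so that $L\cap V(h)=Rh$.

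By (3.1), $L^\perp\cap V(h)=Rg$ for some $g\ne0$. The span of a face strictly smaller than $E(h)$ meets $L$ only at zero, so by (3.1) it does not contain $g$. Hence it suffices to prove that $g$ or $-g$ belongs to $Z$.

Let $\varphi$ be the quotient map onto the $m$-dimensional space $R^{2m}/L$. The cone $D=\varphi(Z\cap h^\perp)$ spans $\varphi(V(h)^\perp)$. This space has dimension $m-1$, because its annihilator is $L^\perp\cap V(h)$. We can thus choose $d\in D$ so that

$$\dim\varphi(E)\ge m-1\quad\text{for every face }E\subseteq\Gamma\text{ of }Z\text{ with }d\in\varphi(E). \tag{3.2}$$

Consider $S=\Gamma\cap\varphi^{-1}(d)$. It is closed, and it is convex by column sufficiency. By Lemma 3.1 at the point $h$, it contains a ray with direction $h$.

Let $E$ be the smallest face of $Z$ containing $S$. It is the face of a relative interior point of $S$, so $E\subseteq\Gamma$. It also contains $h\in L$, and therefore

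$$\dim\varphi(E)\le\dim E-1\le m-1.$$

By (3.2) both are equalities. Thus $E$ is a cell and $L\cap\operatorname{span}E=Rh$.

Since $Z$ is pointed, $S$ is exactly one ray. Its endpoint $z_0$ lies on the relative boundary of $E$, and its other points lie in the relative interior. By (3.2), $\dim V(z_0)=m-1$. Consequently only two cells meet $S$: the cell $E$ and one cell $E'$ sharing the facet $E(z_0)$ with it.

The images of all other cells are closed and miss $d$. By (2.2), every point of $\varphi(Z)$ sufficiently close to $d$ therefore lies in $\varphi(E)\cup\varphi(E')$.

As $g\in L^\perp$, the formula $\ell(\varphi(y))=[g,y]$ defines a linear function $\ell$. It vanishes on $\varphi(E)$, because $E\subseteq Z\cap h^\perp$ and $g\in V(h)$. In particular $[g,\cdot]$ vanishes on a facet of $E'$, so it has one sign on $E'$. Replacing $g$ by $-g$ if necessary, we have $\ell\ge0$ on $\varphi(E')$.

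Finally, let $y\in Z$. For small $t>0$, the point $d+t\varphi(y)$ lies in $\varphi(Z)$ and is close to $d$. Hence $t[g,y]=\ell(d+t\varphi(y))\ge0$. Self-duality gives $g\in Z$. ∎

We now return to an arbitrary polyhedral cone.

**Theorem 3.1** Suppose that $(\mathscr K,L)$ is sufficient. Let $z_1,z_2\in\Gamma$ and $y_1,y_2\in Z$ satisfy

$$z_1-z_2\in L,\qquad y_1-y_2\in L,\qquad [z_1,y_1]=[z_2,y_2]=0.$$

Then $[z_1,y_2]=[z_2,y_1]=0$.

**Proof.** By Lemma 3.1, there are $w_i\in y_i+L$ with $[z_i,w_i]=0$ and $w_i+tz_i\in\Gamma$ for large $t$. The two points $w_i+tz_i$ differ by an element of $L$. Column sufficiency gives $[w_1+tz_1,w_2+tz_2]=0$ for all large $t$, whence

$$[z_1,z_2]=0,\qquad [z_1,w_2]+[z_2,w_1]=0.$$

Now $[z_1,w_2]=[z_1,w_2+tz_2]\ge0$, and likewise $[z_2,w_1]\ge0$. So both terms vanish.

Put $h=z_2-z_1$ and $w=w_2+th$, with $t$ large. The vectors $h,w,y_1$ all lie in $(Z\cap z_1^\perp)+V(z_1)$, and

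$$h\in L,\qquad w-y_1\in L,\qquad [h,h]=[h,w]=0.$$

Regard them as points of $Z_{z_1}$. Lemma 3.3 for the local pair gives $g\in Z_{z_1}$, orthogonal to $L_{z_1}$, with the same smallest face as $h$. Thus $g$ and $h$ are orthogonal to the same points of $Z_{z_1}$.

From $[h,w]=0$ we get in turn $[g,w]=0$, $[g,y_1]=0$ and $[h,y_1]=0$. The last equation says $[z_2,y_1]=0$. The other assertion follows by symmetry. ∎

To state the main result, consider the polyhedral cone

$$\mathscr C=\{(z_1,z_2)\in Z\times Z\mid z_1-z_2\in L\}$$

and any finite set of generators $(z_1^i,z_2^i)$. Define the nonnegative numbers

$$a_{ij}=[z_1^i,z_1^j]+[z_2^i,z_2^j],\qquad c_{ij}=[z_1^i,z_2^j]+[z_2^i,z_1^j],$$

and let

$$\theta=\max\Big\{1,\ \max_{c_{ij}>0}\frac{c_{ij}}{a_{ij}+\sqrt{a_{ii}a_{jj}}}\Big\}\in[1,\infty].$$

**Theorem 3.2** For every polyhedral cone $\mathscr K$ and all $M,N\in R^{m\times n}$, the following are equivalent.

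(a) For every $(p,q)$, the stationary points of (2.1) are exactly the solutions of (1.1), and $X^*$ is convex.

(b) The pair $(\mathscr K,L)$ is sufficient.

(c) Both $\kappa_c$ and $\kappa_r$ are finite.

In all cases,

$$\theta\le1+4\kappa_c\le(4m+1)\theta. \tag{3.3}$$

If (a)–(c) hold and $A,B,M,N$ are rational of encoding length $\sigma$, then $\kappa_c,\kappa_r\le2^{\operatorname{poly}(\sigma)}$.

**Proof.** Lemma 2.1 gives (a)⇔(b), and (c)⇒(b) is immediate.

In terms of the generators, (2.3) says

$$\sum_{i,j}\alpha_i\alpha_jc_{ij}\le(1+4\kappa)\sum_{i,j}\alpha_i\alpha_ja_{ij}\quad\text{for all }\alpha\ge0.$$

Take $\alpha$ supported on at most two indices and optimize their ratio. This gives $c_{ij}\le(1+4\kappa)(a_{ij}+\sqrt{a_{ii}a_{jj}})$, which is the left inequality of (3.3).

By Carathéodory's theorem, each point of $\mathscr C$ has a representation with at most $4m$ nonzero coefficients. If $\theta$ is finite, the Cauchy–Schwarz inequality gives, for such $\alpha$,

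$$\sum_{i,j}\alpha_i\alpha_jc_{ij}\le\theta\sum_{i,j}\alpha_i\alpha_ja_{ij}+\theta\Big(\sum_i\alpha_i\sqrt{a_{ii}}\Big)^2\le(4m+1)\theta\sum_{i,j}\alpha_i\alpha_ja_{ij}.$$

This proves (3.3).

Assume (b), and suppose that $a_{ij}+\sqrt{a_{ii}a_{jj}}=0$, say $a_{ij}=a_{ii}=0$. Apply Theorem 3.1 with the $i$-th generator as $(z_1,z_2)$ and the $j$-th as $(y_1,y_2)$. It gives $c_{ij}=0$. Hence $\theta$ and $\kappa_c$ are finite. The pair $(\mathscr K,L^*)$ is also sufficient, so $\kappa_r$ is finite.

For rational data, $\mathscr C$ is a projection of a cone with a linear description of size $\operatorname{poly}(\sigma)$. It therefore has integer generators of size $\operatorname{poly}(\sigma)$ [17, Chapter 10]. Every positive denominator in $\theta$ is then at least one, and every numerator is at most $2^{\operatorname{poly}(\sigma)}$. The same applies to $L^*$. ∎

Theorem 3.1 also yields an error bound of the form known for monotone problems [4,18].

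**Corollary 3.1** Suppose that $(\mathscr K,L)$ is sufficient and $X\ne\emptyset$. Then $X^*\neq\emptyset$, and there is $c>0$ such that

$$\operatorname{dist}(x,X^*)\le c\Big(F(x)^\top G(x)+\sqrt{F(x)^\top G(x)}\Big)\quad\text{for all }x\in X.$$

**Proof.** By (2.2) there is a solution $z^*$. Using finitely many fixed feasible points $z^i$ and recession directions $h^j\in L\cap Z$, write

$$z=(F(x),G(x))=\sum_i\alpha_iz^i+\sum_j\beta_jh^j,\qquad \alpha,\beta\ge0,\quad\sum_i\alpha_i=1.$$

All terms in the expansion of $f(z)$ are nonnegative. So each generator outside $\Gamma$ has coefficient $O(\sqrt{f(z)})$.

If $h^j\in\Gamma$, apply Theorem 3.1 with $(z_1,z_2)=(h^j,0)$. It shows that $h^j$ is orthogonal either to all feasible points or to none. In the second case $\beta_j=O(f(z))$.

Delete the directions whose coefficients have been bounded, and replace each $z^i\notin\Gamma$ by $z^*$. The remaining generators lie in $\Gamma$ and are pairwise orthogonal. We obtain a solution within $O(f(z)+\sqrt{f(z)})$ of $z$. A fixed linear right inverse of $x\mapsto(Mx,Nx)$ on $L$ transfers the bound to $x$. ∎

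## 4 Auxiliary problem method and convergence

We replace the Euclidean proximal term of [1] by the local norm of a barrier. The analysis uses the potential reduction technique of [7,14]. Keeping the exact nonconvex quadratic in the local model is an idea of Ye [15]. The new ingredient is (2.4), which rules out short steps.

Let $C$ be a proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier $b$, and let $b_*$ be the conjugate barrier of $C^\circ$. For $w=(r,\lambda)$ in the interior of $C\times C^\circ$, put

$$\beta(w)=b(r)+b_*(\lambda),\qquad \|d\|_w^2=d^\top\nabla^2\beta(w)d.$$

We use the following standard facts [16], in which $\nu\ge1$.

- **(B1)** If $\|d\|_w\le1$, then $w+d\in C\times C^\circ$ and $-\nabla\beta(w)+\nabla^2\beta(w)d\in C^\circ\times C$.
- **(B2)** If $\|d\|_w\le\frac12$, then $\beta(w+d)\le\beta(w)+\nabla\beta(w)^\top d+\|d\|_w^2$.
- **(B3)** $\nabla\beta(w)^\top w=-2\nu$, $\ \nabla^2\beta(w)w=-\nabla\beta(w)$, and $|\nabla\beta(w)^\top d|\le\sqrt{2\nu}\,\|d\|_w$.
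- **(B4)** $\chi(w):=\beta(w)+\nu\ln(f(w)/\nu)+\nu\ge0$.

For the GLCP we only need $C=R^s_+$ with $b(r)=-\sum_i\ln r_i$. Then $\nu=s$, the four facts are elementary, and $\chi(w)=s\ln(f(w)/s)-\sum_i\ln(r_i\lambda_i)$.

Let $\mathscr A$ be an affine space with direction space $T$. We seek a point of $\mathscr A\cap(C\times C^\circ)$ with small $f$.

**Assumption 4.1** If $w\in\mathscr A\cap(C\times C^\circ)$, $w'\in C\times C^\circ$ and $w-w'\in T^\perp$, then $f(w)\le(1+4\kappa)[w,w']$.

For any proper convex cone $\mathscr K$, this holds by (2.4) with $C=\mathscr K$, $\mathscr A=(p,q)+L$ and $\kappa=\kappa_r$. For a polyhedral cone we may instead use slacks and multipliers.

**Lemma 4.1** Let $C=R^s_+$ and

$$\mathscr A=\{(AF(x),\lambda)\mid BF(x)=0,\ G(x)=A^\top\lambda+B^\top\lambda_2\text{ for some }\lambda_2\}.$$

If $\kappa_r$ is finite, then Assumption 4.1 holds with $\kappa=\kappa_r$.

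**Proof.** Let $w=(r,\lambda)$ come from $(x,\lambda_2)$, and let $w'=(r',\lambda')$. The function $(\lambda-\lambda')^\top AM\Delta x+(r-r')^\top\Delta\lambda$ vanishes whenever $BM\Delta x=0$ and $N\Delta x=A^\top\Delta\lambda+B^\top\Delta\lambda_2$. It is therefore a linear combination of these equations. This means that there are $a$ and $\xi$ with

$$Aa=r-r',\qquad Ba=0,\qquad N^\top a+M^\top\bar b=0,\quad\text{where }\bar b=A^\top(\lambda-\lambda')+B^\top\xi.$$

Set $z=(F(x),G(x))$ and $z'=(v',u')=z-(a,\bar b)$. Then $Av'=r'\ge0$, $Bv'=0$ and $u'=A^\top\lambda'+B^\top(\lambda_2-\xi)$, so $z'\in Z$. Moreover $z-z'\in L^\perp$, $f(z)=f(w)$ and $[z,z']=[w,w']$. Now use (2.4). ∎

The algorithm does not need to know $\kappa$.

**Algorithm 4.1**

**Step 1.** Take $w^0\in\mathscr A$ in the interior of $C\times C^\circ$, and $0<\varepsilon<f(w^0)$. Set $w=w^0$ and $\rho=6\nu$.

**Step 2.** Stop if $f(w)\le\varepsilon$. Otherwise set $\mu=f(w)/\rho$ and form the auxiliary problem

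$$\min_{d\in T}\ Q(d)=\frac{f(w+d)-f(w)}{\mu}+\nabla\beta(w)^\top d+2\|d\|_w^2. \tag{4.1}$$

**Step 3.**

- If $Q$ is not strictly convex on $T$, choose a nonzero $d\in T$ at which its quadratic part is nonpositive. Choose the sign of $d$ so that the linear part is nonpositive too.
- If $Q$ is strictly convex on $T$, let $d$ solve (4.1). If $\|d\|_w\le\frac14$, double $\rho$, reset $w=w^0$ and return to Step 2.

**Step 4.** Multiply $d$ by a positive number so that $\frac18\le\|d\|_w\le\frac14$. Replace $w$ by $w+d$ and return to Step 2.

Step 3 takes one symmetric Gaussian elimination, which either solves (4.1) or stops at a nonpositive pivot and supplies $d$.

**Theorem 4.1** Under Assumption 4.1, Algorithm 4.1 stops after

$$O\Big(\nu(1+\kappa)\ln\frac{f(w^0)}{\varepsilon}+(1+\chi(w^0))\ln(2+\kappa)\Big)$$

iterations.

**Proof.** We first show that $\rho$ is doubled only if $\rho<6\nu(1+4\kappa)$. Suppose that $d$ solves (4.1) and $\|d\|_w\le\frac14$. Put

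$$\tilde w=w+d,\qquad y=-\mu\big(\nabla\beta(w)+4\nabla^2\beta(w)d\big).$$

By (B1), $y\in C^\circ\times C$. Let $w'\in C\times C^\circ$ be $y$ with its two halves exchanged. The optimality condition of (4.1) says that $\tilde w-w'\in T^\perp$. By (B3),

$$[\tilde w,w']=y^\top\tilde w=\mu\big(2\nu+3\nabla\beta(w)^\top d-4\|d\|_w^2\big)\le\mu\big(2\nu+\tfrac34\sqrt{2\nu}\big)\le\tfrac{25}{8}\nu\mu.$$

Also $\tilde w=\frac34w+\frac14(w+4d)$, where $w+4d\in C\times C^\circ$. Hence $f(\tilde w)\ge\frac9{16}f(w)=\frac9{16}\rho\mu$. Assumption 4.1 now gives $\rho\le\frac{50}9\nu(1+4\kappa)$, as claimed.

Next fix $\rho$ and let $\Phi=\rho\ln f+\beta$. The step taken in Step 4 satisfies $Q(d)\le0$. In the first case of Step 3 this follows from the choice of $d$. In the second it follows from convexity and $Q(0)=0$, since the minimizer is shortened. By (B2) and $\ln(1+t)\le t$,

$$\Phi(w+d)-\Phi(w)\le Q(d)-\|d\|_w^2\le-\tfrac1{64}.$$

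Up to a constant, $\Phi=(\rho-\nu)\ln f+\chi$, and $\chi\ge0$. So at most

$$64\big(\rho\ln(f(w^0)/\varepsilon)+\chi(w^0)\big)+2$$

iterations use this value of $\rho$. The values of $\rho$ form a geometric sequence from $6\nu$ to at most $12\nu(1+4\kappa)$. Summing over them completes the proof. ∎

**Theorem 4.2** Suppose that the data of (1.1) are rational, of encoding length $\sigma$, and that $\kappa_r$ is finite. In time polynomial in $\sigma$ and $\kappa_r$, one can either certify that $X=\emptyset$ or compute an exact solution. In particular, this applies to every sufficient GLCP.

**Proof.** By linear programming, move into $B$ the rows of $A$ that vanish on $\mathscr K$, and find $e\in\mathscr K$ with $Ae>0$. If no row of $A$ remains, (1.1) is a linear system. Otherwise take $\mathscr A$ from Lemma 4.1. A further linear program either shows that $X=\emptyset$ or finds a nonnegative $\bar w\in\mathscr A$.

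Let $\mathbf 1$ be the vector of ones, and put $w^e=(Ae,\mathbf 1)>0$. For $\delta>0$, replacing $(p,q)$ by $(p+\delta e,\ q+\delta A^\top\mathbf 1)$ translates $\mathscr A$ by $\delta w^e$ and leaves $\kappa_r$ unchanged. Run Algorithm 4.1 on the translated space from $\bar w+\delta w^e$ until $f(w)\le\delta^2$.

For the output $w=(r,\lambda)$, let $I=\{i\mid r_i\le\delta\}$. Then $\lambda_i\le\delta$ for $i\notin I$. The point $w-\delta w^e$ lies in $\mathscr A$ and satisfies the linear system

$$(\hat r,\hat\lambda)\in\mathscr A,\qquad \hat r,\hat\lambda\ge0,\qquad \hat r_i=0\ (i\in I),\qquad \hat\lambda_i=0\ (i\notin I) \tag{4.2}$$

with error at most $\delta(1+\|w^e\|_\infty)$.

If (4.2) were infeasible, it would have a Farkas certificate of size $\operatorname{poly}(\sigma)$, uniformly in $I$. For a suitable $\delta=2^{-\operatorname{poly}(\sigma)}$, such a certificate excludes so small an error. Hence (4.2) is feasible, and one linear program gives an exact solution of (1.1).

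With this $\delta$, Theorem 4.1 gives $(1+\kappa_r)\operatorname{poly}(\sigma)$ iterations. It remains to control the size of the numbers. A step multiplies each coordinate of $w$ by a factor in $[\frac34,\frac54]$, and a small relative perturbation $\eta$ of the coordinates changes $\Phi$ by $O(\rho\eta)$. After the $k$-th step we may therefore round $w$, in a fixed rational parametrization of the affine space, to $\operatorname{poly}(\sigma,k,\ln\rho)$ bits, while changing $\Phi$ by at most $\frac1{128}$. This at most doubles the iteration bound. ∎

## 5 An example

We report no numerical tests. The following exact example shows that the orthant theory, applied to the multipliers, does not cover our class.

**Example 5.1** Take a cone over a square, as in the polygonal test family of [1,2]:

$$\mathscr K=\{v\in R^3\mid |v_1|\le v_3,\ |v_2|\le v_3\},\qquad M=I,\qquad N=\begin{pmatrix}1&2&0\\-2&-1&0\\0&0&1\end{pmatrix}.$$

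The rows of $A$ are $(1,0,1)$, $(-1,0,1)$, $(0,1,1)$, $(0,-1,1)$. The matrix $N+N^\top$ is indefinite.

By Robinson's theorem [13], a problem with $M=I$ on a pointed polyhedral cone has a unique solution for every $q$ if $\det(U^\top NU)>0$ whenever the columns of $U$ form a basis for the span of a nonzero face. Here the determinants are as follows.

| Face | Basis | Determinant |
|---|---|---|
| rays | $(\pm1,\pm1,1)$ | 1 |
| $v_1=\pm v_3$ | $(0,1,0),\ (\pm1,0,1)$ | 2 |
| $v_2=\pm v_3$ | $(1,0,0),\ (0,\pm1,1)$ | 4 |
| $\mathscr K$ | standard | 3 |

They are the same for $N^\top$. So the pair is sufficient, and Theorems 3.2 and 4.2 apply. The same reasoning covers every problem satisfying Robinson's condition.

Eliminating $x$ gives a standard complementarity problem in $\lambda_1$ with matrix $AN^{-1}A^\top$. Its leading principal minor of order two is

$$\det\begin{pmatrix}2/3&4/3\\4/3&2/3\end{pmatrix}=-\frac43.$$

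Thus this matrix has infinite classical handicap, and no positive diagonal scaling changes that.

The usual primal-dual Newton matrix is $N+A^\top DA$ with $D=\operatorname{diag}(\lambda_i/r_i)$. It is singular for $D=\operatorname{diag}(\frac72,\frac72,\frac14,\frac14)$, which occurs at a strictly feasible point for suitable $q$. Algorithm 4.1 remains well defined there.
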